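# Optimal Influence Bounds for Variational Inference based on Robust Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference with the $\beta$- or $\gamma$-divergence has a bounded influence function for deep ReLU networks. The known bound, however, contains an uncontrolled inverse Hessian and covers only infinitesimal contamination. In this paper, we determine how small the influence of outliers can be made. We smooth the method by averaging over a Gaussian perturbation of its objective, and derive a Hessian-free formula for the influence function of the predictive distribution. With $N$ training points, any $k$ outliers change the predictions on a prescribed test set by at most $0.8k/\sqrt N$ in root mean square. This holds for every dataset and every architecture, and the worst-case accuracy guarantee keeps its order. We prove that the trade-off between influence and accuracy is optimal in both the sample size and the model complexity. We also find the exact worst-case order for the original method: for a fixed network it is $\sqrt k\,N^{-1/4}$, the square root of the optimal order.

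## 1 Introduction

Training data often contain corrupted inputs and labels, and a useful guarantee should say how far such points can move a prediction. Futami et al. [2017] approached this problem by using the $\beta$-divergence (Basu et al. [1998]) or the $\gamma$-divergence (Fujisawa and Eguchi [2008]) in the data term of variational inference (VI). Their Theorem 2 expresses the *influence function* (IF) of the variational parameter as an inverse Hessian times a gradient. They concluded that, for ReLU networks, IF stays bounded as an input or an output tends to infinity. The size of the bound and the effect of finite contamination were not determined, and the predictive distribution was studied only numerically.

Other bounded-influence results concern exact generalized posteriors (Ghosh and Basu [2016], Matsubara et al. [2022], Fujisawa et al. [2026]), an unrestricted variational family (Mildner et al. [2025]), or point estimates of networks (Ghosh and Jana [2026]). Khribch and Alquier [2026] treated finite contamination through Hellinger oracle inequalities for variational $\rho$-posteriors. Those inequalities contain the approximation error, so for a misspecified model they do not show that a few outliers have a small effect.

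We give an explicit bound for the predictive distribution, which holds at every contamination level and does not depend on the network or the data (Theorem 2). We show that no equally accurate method does better (Theorem 3). We then prove matching upper and lower bounds for the original method, which show that it does not attain this optimum (Theorems 4 and 5). Our upper bounds require neither a correct model nor a unique solution.

The smoothing device is known. Gaussian integration by parts for perturbed optimizers appears in Abernethy et al. [2014] and Berthet et al. [2020]. Block et al. [2024], building on Block et al. [2022], perturb and average on public points for private learning. Their stability analysis uses anti-concentration for a single perturbed minimizer, which brings in the complexity of the model. We analyze the average directly, so that the bound is linear in the contamination and free of this complexity.

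Our bound for the original method is closest to Caponnetto and Rakhlin [2006]. They proved that $o(N^{-1/2})$-minimizers of the empirical risk over a Donsker class merge in $L^2$, and obtained rates under a strong approximation assumption. The inequality behind Theorem 4 is an empirical-process counterpart of the Gaussian anti-concentration lemma of Block et al. [2022].

## 2 Preliminaries

In this section, we fix the models and write robust VI in a normalized form. Throughout, $c$ and $C$ are positive constants whose values may change.

### 2.1 Models and Robust Losses

Let $z=(x,y)$ and let $f_\theta(x)$ be a measurable real-valued model. For regression, $p(y|x,\theta)=\mathcal N(y|f_\theta(x),1)$. For classification, $y\in\{\pm1\}$ and $p(y|x,\theta)=1/(1+e^{-yf_\theta(x)})$. The losses of Futami et al. [2017] are

$$\ell_\beta=-\frac{\beta+1}{\beta}p(y|x,\theta)^\beta+\int p(y'|x,\theta)^{1+\beta}dy',\qquad 
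\ell_\gamma=-\frac{\gamma+1}{\gamma}\frac{p(y|x,\theta)^\gamma}{\{\int p(y'|x,\theta)^{1+\gamma}dy'\}^{\gamma/(1+\gamma)}}.$$

Write $b>0$ for $\beta$ or $\gamma$. Each loss equals a constant plus $Bg(z,\theta)$, where $B>0$ is a constant and $0\le g\le1$. In regression,

$$g(z,\theta)=1-e^{-b(y-f_\theta(x))^2/2}.$$

In classification, $B=1+1/b$, and $g$ is a strictly decreasing Lipschitz function of $yf_\theta(x)$ with $g\le Ce^{-yf_\theta(x)}$.

Let $V\ge1$ be the pseudo-dimension of $\{f_\theta\}$. A ReLU network with $W$ parameters and depth $D$ has $V\le CWD\log W$ (Bartlett et al. [2019]). Networks have a linear output unit.

### 2.2 Robust Variational Inference

The prior is $\mathcal N(0,I)$, and $\mathcal Q$ is the family of mean-field Gaussians. For a distribution $q$ on parameters and a distribution $G$ on data, put

$$g_q(z)=\mathbb E_q[g(z,\theta)],\qquad Gg_q=\int g_q\,dG,\qquad R(q)=D_{\rm KL}(q\|\mathcal N(0,I))/B.$$

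Then $\beta$-VI and $\gamma$-VI minimize

$$L_G(q)=N\,Gg_q+R(q)\tag{1}$$

over $\mathcal Q$, where $G$ is the possibly contaminated empirical distribution. Expectations of bounded functions are continuous in the variational parameters, and $R$ is continuous with compact sublevel sets. Hence all minima below are attained, and minimizers can be chosen measurably.

Clean data are i.i.d. from an arbitrary distribution $P$, with empirical distribution $P_N$. We define

$$\mathcal E(q)=Pg_q-\inf_{q'\in\mathcal Q}Pg_{q'},\qquad r=\inf_{q\in\mathcal Q}\Big\{\mathcal E(q)+\frac{R(q)}N\Big\},\qquad \omega=\mathbb E\sup_{q\in\mathcal Q}|P_Ng_q-Pg_q|.$$

Here $\mathcal E$ is the excess risk, and $r=r(P)$ is the deterministic cost of the prior. We write ${\rm TV}(G,G')=\sup_A|G(A)-G'(A)|$, so that

$$|L_G(q)-L_{G'}(q)|\le N\,{\rm TV}(G,G')\quad\text{for all }q.\tag{2}$$

## 3 Smoothed Robust Variational Inference

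In this section, we define the smoothed method and bound its risk.

Fix test points $(\tilde x_j,\tilde y_j)$, $j=1,\dots,M$, and let

$$\Phi(q)=M^{-1/2}\big(\mathbb E_q[p(\tilde y_j|\tilde x_j,\theta)]\big)_{j=1}^M.$$

Thus $\|\Phi(q)-\Phi(q')\|$ is the root mean square difference between two predictive densities. True test labels are not needed: each test input can be paired with both classes, or with a grid of responses. None of our upper bounds depends on $M$.

For $s>0$ and $\xi\sim\mathcal N(0,I_M)$, define

$$\mathcal A_G(\xi)=\mathop{\rm arg\,min}_{q\in\mathcal Q}\{L_G(q)+s\langle\xi,\Phi(q)\rangle\},\qquad \bar q_G=\mathbb E_\xi[q_{G,\xi}],\quad q_{G,\xi}\in\mathcal A_G(\xi).\tag{3}$$

We call the mixture $\bar q_G$ the *smoothed posterior*. The added term is an expectation under $q$, so reparameterization gradients apply to it. For fixed $G$, averaging $T$ independent draws approximates $\Phi(\bar q_G)$ with root mean square error at most $1/(2\sqrt T)$.

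The following theorem gives the cost of smoothing (see Appendix A for the proof).

**Theorem 1** *Let $G$ be any data-dependent distribution with ${\rm TV}(G,P_N)\le\varepsilon$. For an absolute constant $C$,*

$$\mathbb E\,\mathcal E(\bar q_G)\le r+2\varepsilon+C\sqrt V\Big(\frac1{\sqrt N}+\frac sN\Big).$$

The case $s=0$ is the original method, and $s=\sqrt N$ keeps the order of its guarantee.

## 4 Influence Function Analysis

In this section, we bound the influence of outliers with and without smoothing.

### 4.1 Influence Function

Following Huber and Ronchetti [2011], we define IF of the predictions of a method $G\mapsto q_G$ by

$${\rm IF}(z,G)=\lim_{\varepsilon\downarrow0}\frac{\Phi(q_{(1-\varepsilon)G+\varepsilon\delta_z})-\Phi(q_G)}{\varepsilon}.$$

A bound on IF at one dataset does not prevent a jump to another solution after a finite change. We therefore also use

$$\Gamma=\sup_{G\ne G'}\frac{\|\Phi(q_G)-\Phi(q_{G'})\|}{{\rm TV}(G,G')}.$$

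We have $\|{\rm IF}(z,G)\|\le\Gamma$ whenever IF exists. Moreover, replacing any $k$ points changes the predictions by at most $\Gamma k/N$, even if the new inputs and outputs are chosen jointly after seeing the data.

### 4.2 Derivation of Influence Functions

Our main result is as follows (see Appendix B for the proof).

**Theorem 2** *For every model, every $G$ and every $z$, IF of the smoothed posterior exists and equals*

$${\rm IF}(z,G)=\frac Ns\,\mathbb E_\xi\Big[\xi\min_{q\in\mathcal A_G(\xi)}\{g_q(z)-Gg_q\}\Big].\tag{4}$$

*Furthermore,*

$$\sup_{z,G}\|{\rm IF}(z,G)\|\le\Gamma\le\sqrt{\frac2\pi}\,\frac Ns.\tag{5}$$

No Hessian appears in Eq.(4), and the activation functions need not be differentiable. With $s=\sqrt N$, the change caused by $k$ outliers is at most $0.8k/\sqrt N$. More generally, for $\alpha\ge\sqrt{V/N}$, the choice $s=\alpha N/\sqrt V$ gives

$$\mathbb E\,\mathcal E(\bar q_{P_N})\le r+C\alpha\qquad\text{and}\qquad\Gamma\le\sqrt V/\alpha.\tag{6}$$

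### 4.3 Influence Function Analysis for Specific Models

We say that a model *fits* inputs $x_0,\dots,x_v$ if, for every sign vector $\sigma$, some $\theta$ satisfies $f_\theta(x_j)=3\sigma_j$ for all $j$ (regression), or $\sigma_jf_\theta(x_j)>0$ for all $j$ (classification). The next theorem is a converse to Eq.(6) (see Appendix C for the proof).

**Theorem 3** *Suppose a linear model or ReLU network fits $v+1\ge2$ inputs. There are test points, a constant $c>0$ depending only on the loss, and $N_0$ depending also on the model, with the following property. Let $N\ge N_0$ and $N^{-1/2}\le\alpha\le c$. Every method that returns a distribution on parameters and satisfies $\mathbb E\,\mathcal E(q_{P_N})\le r(P)+\alpha$ for all $P$ has*

$$\Gamma\ge c\sqrt v/\alpha.$$

For linear models, $v+1=V$. For the deep ReLU classifiers constructed by Bartlett et al. [2019], $v\ge cWD\log(W/D)$, which is of order $V$ when $W\ge D^2$. Appending a clipping layer gives the same order for regression. For these models, Eq.(6) is optimal up to constants, in the worst case over data and test points.

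### 4.4 Influence without Smoothing

We now return to the original method. For an integer $k\ge1$, let

$$I_k=\sup\|g_{q'}-g_q\|_{L^2(P)},$$

where $q$ minimizes $L_{P_N}$, and $q'$ minimizes $L_G$ for some $G$ with ${\rm TV}(G,P_N)\le k/N$. This is the largest change in the pointwise test loss that $k$ outliers can cause. It is an empirical sensitivity in the sense of Iverson et al. [2026], and $NI_1$ is a finite-sample version of the supremum of IF. The next two theorems are proved in Appendices D and E.

**Theorem 4** *For every model, every $P$ and every $\rho>0$,*

$$\Pr\Big(I_k>\rho+r+\frac{2k}N\Big)\le\frac{524\,k\omega}{\rho^2}.$$

*Consequently, $\mathbb E I_k\le C\sqrt k\,(V/N)^{1/4}+r+2k/N$ for an absolute constant $C$.*

**Theorem 5** *Consider regression. The following bounds hold whichever minimizers are selected.*

*(a) Fix a ReLU architecture without biases, of any depth and width. There are $c,C>0$ such that, if $N\ge C$, $k\ge C\log N$ and $k/\sqrt N\le\rho^2\le c$, then some $P$ with $r\le C(\log N)/N$ satisfies*

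$$\Pr(I_k\ge c\rho)\ge\frac{ck}{\rho^2\sqrt N}.$$

*With at least this probability, $k$ outliers can also change the predictive density at one fixed test point by at least $c\rho$. For $f_\theta(x)=\theta x$, every $k\ge1$ is allowed, provided that also $\rho^2\ge C(\log N)/\sqrt N$.*

*(b) There are $c,C>0$, depending only on the loss, such that for the linear model on $\mathbb R^V$ with $kV\ge C\log N$ and $k^2V^3\le cN$, some $P$ with $r\le CV(\log N)/N$ satisfies*

$$\Pr\big(I_k\ge c\sqrt k\,(V/N)^{1/4}\big)\ge c.$$

Part (a) shows that the whole tail in Theorem 4 has the right order. Part (b) shows that the exponents of $k$, $V$ and $N$ are simultaneously sharp in the stated range. Taking $\rho^2=k/\sqrt N$ in (a), a prediction of the original method moves by order $(k/\sqrt N)^{1/2}$ with constant probability. After smoothing with that test point, it never moves by more than $k/\sqrt N$. Table 1 collects the results.

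Table 1: Worst-case influence. The second row concerns the test loss and omits $r+2k/N$. The last two rows concern the predictive density.

| Method | Effect of $k$ outliers | Scaled effect of one outlier |
|---|---|---|
| $\beta$- and $\gamma$-VI (Futami et al. [2017]) | not analyzed | IF finite if the Hessian is invertible |
| $\beta$- and $\gamma$-VI (Theorems 4, 5) | order $\sqrt k\,(V/N)^{1/4}$ | order $N^{3/4}V^{1/4}$ |
| Smoothed, $s=\sqrt N$ (Theorem 2) | $\le0.8k/\sqrt N$ | $\le0.8\sqrt N$ |
| Any equally accurate method (Theorem 3) | | $\ge c\sqrt{Nv/V}$ |

## 5 Conclusions

We replaced the qualitative bounded-influence property of robust VI by optimal quantitative bounds. The smoothed method has a Hessian-free influence function, and its predictions are Lipschitz in the data with a constant that does not depend on the network. The original method is polynomially more sensitive in the worst case.

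Our results concern global minimizers and a fixed noise variance. Theorem 2 concerns the exact average in Eq.(3), at test points chosen in advance. We have not proved that Theorem 4 is sharp for networks with biases, or in $V$ when $k^2V^3\gg N$. These cases, and local optimization, remain for future work.

## A Proof of Theorem 1

We first record two standard estimates.

**Lemma 1** *For an absolute constant $C$, we have $\omega\le C\sqrt{V/N}$ and $\mathbb E\sup_q\langle\xi,\Phi(q)\rangle\le C\sqrt V$.*

*Proof.* By linearity in $q$, it suffices to take the suprema over $\theta$. Both $g(z,\theta)$ and $p(y|x,\theta)$ are monotone or unimodal in $f_\theta(x)$, up to sign. So each is a difference $h^1_z(f_\theta(x))-h^2_z(f_\theta(x))$ with nondecreasing $h^i_z:\mathbb R\to[-1,1]$. Composition with nondecreasing maps does not increase the pseudo-dimension.

A $[-1,1]$-valued class of pseudo-dimension at most $V$ has $L^2$ covering numbers at most $(C/t)^{CV}$ at radius $t\in(0,1)$, under every probability measure (van der Vaart and Wellner [1996], Theorem 2.6.7). A bound of the same form follows for the differences. Dudley's entropy integral is therefore at most $C\sqrt V$. This gives the second claim and, after symmetrization, the first. ∎

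Fix $q^\circ\in\mathcal Q$ and write $q=q_{G,\xi}$. Optimality of $q$, Eq.(2) and $R\ge0$ give

$$P_Ng_q\le P_Ng_{q^\circ}+\frac{R(q^\circ)}N+2\varepsilon+\frac sN\langle\xi,\Phi(q^\circ)-\Phi(q)\rangle.$$

Taking expectations over the sample and $\xi$, we obtain

$$\mathbb E\,Pg_{\bar q_G}\le Pg_{q^\circ}+\frac{R(q^\circ)}N+2\varepsilon+\omega+\frac sN\mathbb E\sup_q\langle-\xi,\Phi(q)\rangle.$$

Apply Lemma 1 and minimize over $q^\circ$. ∎

## B Proof of Theorem 2

Let $F_G(\xi)$ be the minimum value in Eq.(3). It is concave in $\xi$, and it is $s$-Lipschitz because $\|\Phi\|\le1$. For each $q\in\mathcal A_G(\xi)$, the vector $s\Phi(q)$ is a supergradient. Hence $\nabla F_G(\xi)=s\Phi(q_{G,\xi})$ almost everywhere, for any choice of minimizers. Gaussian integration by parts gives

$$\Phi(\bar q_G)=s^{-1}\mathbb E[\nabla F_G(\xi)]=s^{-1}\mathbb E[\xi F_G(\xi)].\tag{7}$$

By Eq.(2), $|F_G-F_{G'}|\le N\,{\rm TV}(G,G')$ everywhere. Thus, for every unit vector $a$,

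$$\langle a,\Phi(\bar q_G)-\Phi(\bar q_{G'})\rangle\le\frac Ns\,{\rm TV}(G,G')\,\mathbb E|\langle a,\xi\rangle|=\sqrt{\frac2\pi}\,\frac Ns\,{\rm TV}(G,G').$$

This is the bound on $\Gamma$.

Next, fix $\xi$. Put $G_\varepsilon=(1-\varepsilon)G+\varepsilon\delta_z$ and $H(q)=N(g_q(z)-Gg_q)$, so that $L_{G_\varepsilon}=L_G+\varepsilon H$. For $q_\varepsilon\in\mathcal A_{G_\varepsilon}(\xi)$,

$$H(q_\varepsilon)\le\frac{F_{G_\varepsilon}(\xi)-F_G(\xi)}{\varepsilon}\le\min_{q\in\mathcal A_G(\xi)}H(q).$$

The $q_\varepsilon$ lie in a compact sublevel set of $R$, and their limit points as $\varepsilon\downarrow0$ belong to $\mathcal A_G(\xi)$. Since $H$ is continuous, the middle term converges to the right-hand side. Its absolute value is at most $N$, so dominated convergence in Eq.(7) gives Eq.(4). ∎

## C Proof of Theorem 3

We place little mass on the fitted inputs, as in lower bounds for stable and private prediction (Dwork and Feldman [2018], Dagan and Feldman [2020]).

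Let $y_*=3$ for regression and $y_*=1$ for classification. Use the $2v$ test points $(x_j,\pm y_*)$, $1\le j\le v$, and define

$$D_j(q)=\mathbb E_q[p(y_*|x_j,\theta)-p(-y_*|x_j,\theta)].$$

Then $|D_j(q)-D_j(q')|\le2\sqrt v\,\|\Phi(q)-\Phi(q')\|$.

If $g((x_j,\sigma_jy_*),\theta)$ is below a small constant, the density difference above, multiplied by $\sigma_j$, is at least $1/5$. It is always at least $-1$. Hence, for some $C_0$ depending only on the loss,

$$\sigma_jD_j(q)\ge\tfrac15-C_0\,g_q(x_j,\sigma_jy_*).\tag{8}$$

Let $\Delta=20C_0\alpha$, which is at most $1$ for small $c$. Let $P_\sigma$ put mass $\Delta/v$ on each $(x_j,\sigma_jy_*)$, $j\ge1$, and the remaining mass on $(x_0,y_*)$. Center a Gaussian with standard deviations $1/N$ at a fitting parameter, after scaling the last layer by $C\log N$ in classification. This shows that $\inf_qP_\sigma g_q=0$ and $r(P_\sigma)=O((\log N)^2/N)$. In particular, $r(P_\sigma)\le\alpha$ for $N\ge N_0$.

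The expected risk of the method is therefore at most $2\alpha$, and Eq.(8) gives

$$\frac1v\sum_{j=1}^v\sigma_j\,\mathbb E_\sigma D_j(q_{P_N})\ge\frac15-\frac{2C_0\alpha}{\Delta}=\frac1{10}.$$

Averaging over $\sigma$, we find $j$ and two sign vectors $\sigma,\sigma'$, differing only at $j$, with $|\mathbb E_\sigma D_j-\mathbb E_{\sigma'}D_j|\ge1/5$. Couple the two samples by flipping the labels at $x_j$. Their expected total variation distance is $\Delta/v$. Thus $1/5\le2\sqrt v\,\Gamma\Delta/v$, that is, $\Gamma\ge\sqrt v/(200C_0\alpha)$. ∎

## D Proof of Theorem 4

Write $L=L_{P_N}$, $\tau=2k$ and $\mathcal M=\{q:L(q)\le\min L+\tau\}$. By Eq.(2), every minimizer in the definition of $I_k$ lies in $\mathcal M$. We bound the diameter of $\mathcal M$, and may assume $\rho\le1$.

Let $E_\rho$ be the event that ${\rm Var}_P(g_q-g_{q'})>\rho^2$ for some $q,q'\in\mathcal M$. Draw $m=\lceil64\tau^2/\rho^2\rceil$ new points $Z'_j$ from $P$, and put

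$$Y(q)=\sum_{j=1}^m(g_q(Z'_j)-Pg_q).$$

We estimate $\mathbb E\min(L+Y)$ from both sides.

**Upper estimate.** Condition on the original sample. Evaluating at a minimizer of $L$ gives $\mathbb E_Y\min(L+Y)\le\min L$. On $E_\rho$, take a witnessing pair, and let $S=Y(q)-Y(q')$ and $a=\mathbb ES^2\ge64\tau^2$. The summands of $S$ are centered and bounded by $2$, so $\mathbb ES^4\le3a^2+4a\le4a^2$. Hölder's inequality gives

$$\mathbb E|S|\ge a^{3/2}/(\mathbb ES^4)^{1/2}\ge4\tau.$$

Hence, on $E_\rho$,

$$\mathbb E_Y\min(L+Y)\le\min L+\tau+\mathbb E\min\{Y(q),Y(q')\}=\min L+\tau-\tfrac12\mathbb E|S|\le\min L-\tau.$$

It follows that $\mathbb E\min(L+Y)\le\mathbb E\min L-\tau\Pr(E_\rho)$.

**Lower estimate.** The function $L+Y$ equals $NPg_q+R(q)$ plus a centered sum over $N+m$ points. This sum is the average, over all subsets of size $N$, of $1+m/N$ times the centered sum over the subset. The minimum of an average is at least the average of the minima. Therefore

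$$\mathbb E\min(L+Y)\ge\mathbb E\min_q\{L(q)+m(P_Ng_q-Pg_q)\}\ge\mathbb E\min L-m\omega.$$

The two estimates give $\Pr(E_\rho)\le m\omega/\tau\le65\tau\omega/\rho^2$.

**Conclusion.** Let $\Omega=\sup_q|P_Ng_q-Pg_q|$. Every $q\in\mathcal M$ satisfies $0\le\mathcal E(q)\le r+\tau/N+2\Omega$. An $L^2$ norm is at most the standard deviation plus the absolute mean, so

$$\Pr(I_k>\rho+r+\tau/N)\le\Pr(E_{\rho/2})+\Pr(\Omega>\rho/4)\le\frac{520k\omega}{\rho^2}+\frac{4\omega}\rho\le\frac{524k\omega}{\rho^2}.$$

Integration gives $\mathbb EI_k\le46\sqrt{k\omega}+r+2k/N$, and Lemma 1 completes the proof. ∎

## E Proof of Theorem 5

We build a distribution whose risk is almost flat on an interval, and add narrow wells along a fine lattice. Two adjacent wells are then often so close in value that $k$ outliers decide between them.

Let $u=f_\theta(e_1)$, and let $\nu_q$ be its law under $q$. For $t>0$, write $[t,a]$ for the data point $(te_1,ta)/\sqrt b$. By positive homogeneity,

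$$1-g([t,a],\theta)=\kappa_{t,a}(u):=e^{-t^2(u-a)^2/2}.$$

The *null point* $(0,0)$ has constant loss. So VI maximizes

$$U(q)=\int S\,d\nu_q-R(q),$$

where $S$ is the sum of the kernels of the non-null observations. The predictive density at $[1,1]$ is $(2\pi)^{-1/2}\int\kappa_{1,1}^{1/b}d\nu_q$.

**Lemma 2** *Let $n\ge C$, $0<\delta\le c$ and $h=\sqrt n\,\delta^2\ge\max\{k,C\log n\}$. Assume that $k\ge C\log n$ or that $f_\theta(x)=\theta x$. There is $P$ with $P([1,1])\ge c$ such that the following holds for every sample size $N\in[n/2,2n]$. We have $r\le C(\log n)/n$. With probability at least $ck/h$, one can replace $k$ points so that all maximizers $q$ before and $q'$ after the replacement satisfy*

$$\int\chi\,d(\nu_{q'}-\nu_q)\ge c\delta\quad\text{for }\chi\in\{\kappa_{1,1},\kappa_{1,1}^{1/b}\}.\tag{9}$$

In the proof, we first fix a large constant $A$, and then choose the constants in the hypotheses.

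### E.1 The distribution

Choose a smooth function $0<\Pi\le1$ that equals $1$ on $[-1,1]$ and $e^{-|u|}$ for $|u|\ge2$. For small $a_0>0$, the function $\Pi_1=\Pi-a_0(\kappa_{1,1}+\kappa_{1,-1})$ is at least $\Pi/2$. Its first eight derivatives are $O(\Pi)$. Hence $\psi=(1-\partial^2/(2\lambda))^4\Pi_1$ is positive and integrable for large $\lambda$.

Let $t^{-2}$ have the gamma distribution with shape $7/2$ and rate $\lambda$. Then $\mathbb E\kappa_{t,0}(u)$ is proportional to $\int_0^\infty\mathcal N(u|0,w)w^3e^{-\lambda w}dw$. Its Fourier transform is $c_0(1+\zeta^2/(2\lambda))^{-4}$ for some $c_0>0$. Thus the finite measure

$$\mu=a_0(\delta_{[1,1]}+\delta_{[1,-1]})+c_0^{-1}\,{\rm Law}(t)\otimes\psi(a)\,da$$

satisfies $\int\kappa_{t,a}(u)\,d\mu=\Pi(u)$. It also satisfies $\int(t^{-1}+t^5)\,d\mu<\infty$.

The distribution $P$ consists of:

- the measure $\mu$, rescaled to mass $1/2$;
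- mass $A/\sqrt n$ at $[1,0]$;
- mass $A^2h/n$ at each *spike* $[n^3,j\delta]$ with $j\in\mathbb Z$, $|j\delta|\le1/2$;
- the remaining mass, which is at least $1/4$, at the null point.

Every slope $u_0\in[-1,1]$ is realized by bounded weights. The Gaussian centered at these weights with standard deviations $n^{-5}$ has

$$\mathbb E_q|u-u_0|\le Cn^{-5},\qquad R(q)\le C\log n.\tag{10}$$

The population risk is $Cn^3$-Lipschitz in $u$ and has a minimizer in $[-1/2,1/2]$. Hence $r\le C(\log n)/n$.

### E.2 A good event

Reveal the sample except for the signs of the observations at $[1,\pm1]$. Let $J$ be the sum of these signs, and $n_j$ the number of observations at spike $j$. Then

$$S=T_J+\sum_jn_j\kappa_{n^3,j\delta},\qquad T_J=T_0+J\eta,\qquad\eta=\tfrac12(\kappa_{1,1}-\kappa_{1,-1}).$$

Here $\eta'\ge c$ on $[-1/2,1/2]$. The function $T_0$ is revealed, and is a sum of $N$ i.i.d. functions. Its mean is a positive multiple of $\Pi$ plus $(AN/\sqrt n)\kappa_{1,0}$.

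In the Sobolev space $H^3(\mathbb R)$, we have $\|\kappa_{t,a}\|^2\le C(t^{-1}+t^5)$. Independence and Sobolev embedding give $\mathbb E\|T_0-\mathbb ET_0\|_{C^2}^2\le Cn$, with $C$ independent of $A$. By Markov's and Bernstein's inequalities, the following hold together with probability at least $1/2$:

- $\|T_0-\mathbb ET_0\|_{C^2}\le C\sqrt n$, with $C$ independent of $A$;
- $|n_j-A^2hN/n|\le h$ for all $j$;
- there are at least $cn$ hidden signs and at least $k$ null points.

We fix such an outcome and treat $J$ as a real variable with $|J|\le\sqrt n$. For large $A$,

$$A\sqrt n/4\le-T_J''\le3A\sqrt n\quad\text{on }[-1/2,1/2],\tag{11}$$

and $T_J(u)\le T_J(0)-\sqrt n$ for $|u|\ge1/4$. So $T_J$ has a unique maximizer $\hat u\in[-1/4,1/4]$, and

$$T_J(\hat u)-T_J(u)\ge\sqrt n\min\{(u-\hat u)^2,1\}.\tag{12}$$

### E.3 Near ties

Put $w_j=T_J(j\delta)+n_j$ and $d_j=w_j-w_{j+1}$. Eq.(11) and the bounds on $n_j$ give

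$$3h\le d_{j+1}-d_j\le4Ah.\tag{13}$$

Each $d_j$ is affine in $J$, with slope in $[-C\delta,-c\delta]$. At $J=0$, the index nearest to $\hat u/\delta$ has $|d_j|\le Ch$. Since $h=\sqrt n\,\delta^2$ and $\delta$ is small, Eq.(13) yields at least $c/\delta$ indices with $|j\delta|\le1/3$ for which

$$\mathcal J_j=\{J:|d_j|\le h\}\subset[-\sqrt n,\sqrt n].$$

These intervals are disjoint, again by Eq.(13).

Fix such an index $j$ and $J\in\mathcal J_j$, and let $w^*=\max\{w_j,w_{j+1}\}$. By Eq.(13), $w_i\le w^*-2h$ for $i\notin\{j,j+1\}$. Also $|T_J(j\delta)-T_J((j+1)\delta)|\le3h$, so Eq.(11) gives $|\hat u-j\delta|\le2\delta$. Since $n_j\ge(A^2/2-1)h$, we get

$$T_J(\hat u)\le T_J(j\delta)+6Ah\le w^*-2h.$$

Let $E_i=[i\delta-n^{-2},i\delta+n^{-2}]$. The kernel of spike $i$ is at most $e^{-n^2/2}$ outside $E_i$, and $T_J$ is $Cn$-Lipschitz. Hence $S\le w_i+1$ on $E_i$, and $S\le T_J+1$ outside these windows. In particular, $S\le w^*-h$ outside $E_j\cup E_{j+1}$.

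Define $\Lambda(u)=1+\min\{|u-j\delta|,1\}/\delta$. Eq.(12) gives $S\le w^*+Ch-h(\Lambda-3)_+^2$ everywhere. Combining the last two bounds, we obtain

$$S(u)\le w^*-ch\Lambda(u)\quad\text{for }u\notin E_j\cup E_{j+1}.\tag{14}$$

The contamination replaces $k$ null points by copies of spike $j+1$. It changes $S$ to $S'=S+k\kappa_{n^3,(j+1)\delta}$, and $U$ to $U'$. Both $S$ and $S'$ are $Cn^4$-Lipschitz, so Eq.(10) gives

$$\max U\ge w^*-C\log n,\qquad\max U'\ge\max\{w_j,w_{j+1}+k\}-C\log n.\tag{15}$$

We now find a subinterval of $\mathcal J_j$, of length at least $ck/\delta$, on which Eq.(9) holds.

**Networks with $k\ge C\log n$.** Take the interval where $k/8\le d_j\le k/4$. By Eq.(14) and $k\le h$:

- $S\le w_j+1$ on $E_j$, and $S\le w_j-ck\Lambda$ elsewhere;
- $S'\le w_{j+1}+k+1$ on $E_{j+1}$, and $S'\le w_{j+1}+k-ck\Lambda$ elsewhere.

Since $R\ge0$, Eq.(15) implies

$$\int_{E_j^c}\Lambda\,d\nu_q+\int_{E_{j+1}^c}\Lambda\,d\nu_{q'}\le\frac{C\log n}k.$$

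Each $\chi$ in Eq.(9) is bounded and Lipschitz. Its integrals under $\nu_q$ and $\nu_{q'}$ are therefore within $Cn^{-2}+C\delta(\log n)/k$ of $\chi(j\delta)$ and $\chi((j+1)\delta)$, respectively. As $\chi'\ge c$ on $[-1/2,1/2]$, Eq.(9) follows once $k/\log n$ is large enough.

**The model $\theta x$ with any $k\ge1$.** By Eqs.(14) and (15), every maximizer of $U$ or $U'$ gives mass at least $0.9$ to $E_j\cup E_{j+1}$. It is Gaussian, so its standard deviation is at most $2n^{-2}$, and its mean is within $Cn^{-2}$ of $i\delta$ for some $i\in\{j,j+1\}$. We say that such a Gaussian *sits at* $i$. It satisfies

$$U(q)\le T_J(i\delta)+n_i\int\kappa_{n^3,i\delta}\,d\nu_q+1.$$

Comparison with Eq.(15) has two consequences. First, a maximizer of $U$ that sits at $i$ has $\int\kappa_{n^3,i\delta}\,d\nu_q\ge1/2$. Second, all maximizers of $U$ sit at $j$ when $d_j\ge h/2$, and at $j+1$ when $d_j\le-h/2$.

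Let $J^*$ be the infimum of those $J\in\mathcal J_j$ at which some maximizer sits at $j+1$. For a small constant $c_1$, choose $J^+\in[J^*,J^*+c_1k/\delta]$ with such a maximizer $q^+$.

Now take $J\in[J^*-c_1k/\delta,J^*)$. This interval lies in $\mathcal J_j$ because $k\le h$, and all maximizers of $U$ there sit at $j$. For any $q$ sitting at $j$, optimality of $q^+$ at $J^+$ gives

$$U(q)-U(q^+)\le|J^+-J|\,\Big|\int\eta\,d(\nu_q-\nu_{q^+})\Big|\le k/4.$$

The outliers raise the value of $q^+$ by at least $k/2$, and that of $q$ by less than $k/8$. So every maximizer of $U'$ sits at $j+1$, which proves Eq.(9).

### E.4 Completion of the proof

Conditionally on the revealed data, $J$ is a sum of between $cn$ and $2n$ independent signs. Each integer of the correct parity in $[-\sqrt n,\sqrt n]$ therefore has probability at least $c/\sqrt n$. We have found at least $c/\delta$ disjoint intervals, each of length at least $ck/\delta\ge4$. Their total probability is at least $ck/(\delta^2\sqrt n)=ck/h$. This proves Lemma 2.

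Part (a) is the case $n=N$ and $\delta=\rho$, since $P([1,1])\ge c$.

For part (b), take $n=N/V$ and $h=kV$. Then $\delta^2=kV^{3/2}/\sqrt N$ is small, and Lemma 2 applies to the one-weight model. Generate each observation by choosing one of the $V$ coordinate axes uniformly and sampling from the distribution of Lemma 2 on that axis. The mean-field objective splits into $V$ one-weight objectives, and $r\le CV(\log N)/N$.

By Chebyshev's inequality, all $V$ sample sizes lie in $[n/2,2n]$ with probability at least $1-4V/n\ge1/2$. Given these sizes, the events of Lemma 2 are independent, and each has probability at least $c/V$. So at least one of them occurs with probability at least $c$. On that axis, the loss changes by at least $c\delta$ at a point of mass at least $c/V$. Hence

$$I_k\ge c\delta/\sqrt V=c\sqrt k\,(V/N)^{1/4}.\qquad∎$$
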